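# The Price of Exactly Uniform Scheduling for Age of Information: A Sharp Bound at Full Load and Small Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers downlink scheduling with zero feedback and generate-at-will traffic. Zhu, Lo, Lin and Zhang derived a lower bound on the age of information (AoI) in this setting. For special source weights, they attained it with exact uniform schedulers (EUSs) built from splitting trees. We determine how far this approach extends to arbitrary weights. Let $\mu$ be the largest individual transmission rate prescribed by their bound. At full load and for all sufficiently small $\mu$, some splitting tree is always within a factor $1+\mu$ of the bound. The coefficient of $\mu$ cannot be lowered, even by EUSs that do not come from trees. We also prove the factor $(1+0.53\mu)^2$ at full load for every $\mu$, and $1+O(\mu)$ under any transmission rate constraint. To our knowledge, the best earlier guarantee for exactly periodic schedules with small rates was $1+O(\mu^{1/3})$.

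## I. Introduction

AoI measures how old the freshest update held by a receiver is. An access point (AP) that receives no feedback cannot react to losses, so it should space the transmissions of each source evenly. Exactly equal spacing also has practical value, because a user then needs only a period and an offset to know when to wake up [7].

Zhu, Lo, Lin and Zhang [1] proved a closed-form lower bound on the weighted AoI under zero feedback and a transmission rate constraint. An EUS [2], which gives each source a fixed period, attains this bound if its rates equal certain square-root rates. They construct such schedulers from splitting trees. However, the ideal periods must be integers and must fit into one tree, which fails for almost all weights. This leaves three questions.

(i) How much AoI must an EUS lose when the weights are arbitrary?

(ii) Do splitting trees lose more than general EUSs in the worst case?

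(iii) What can be guaranteed under a rate constraint?

EUSs are also known as *perfectly periodic schedules*. Deciding whether given periods are feasible is NP-hard [3]. The closest earlier work is by Bar-Noy, Nisgav and Patt-Shamir [4], whose average waiting time objective is equivalent to ours at full load. They constructed trees within $1+O(\mu^{1/3})$ of the square-root bound and showed that a factor $1+\mu^2$ can be unavoidable. Tree heuristics, including Huffman-type merging, are studied in [5]. Brakerski, Nisgav and Patt-Shamir [6] extended the guarantees to jobs of unequal lengths. For that model they also gave a lower bound linear in the ratio of job length to period.

Among recent results, [7] gives constant-factor guarantees for a richer wake-scheduling model. Near-full density is reached in [8] for pinwheel schedules, whose gaps need not be equal.

Our contributions, summarized in Table I, are as follows.

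(i) *Lower bound:* At full load, we give a condition under which round robin is optimal among all EUSs. It yields instances whose loss approaches $1+\mu$, and instances with nearly equal weights whose loss is still linear in $\mu$.

(ii) *Matching construction:* At full load, splitting trees achieve $1+\mu$ whenever $\mu$ is below an absolute constant, and $(1+0.53\mu)^2$ always. This is our main result. It closes the gap left in [4], including the constant when $\mu$ is small.

(iii) *Rate constraints:* Splitting trees achieve $1+C\mu$ under every rate constraint, with an absolute constant $C$.

**Table I.** Worst-case ratio of the best EUS to the square-root bound at full load.

| | Unavoidable | Achievable |
|---|---|---|
| [4] | $1+\mu^2$ | $1+O(\mu^{1/3})$ |
| Ours, all $\mu$ | $1+\mu$, as $\mu\uparrow 1/k$ for integer $k$ | $(1+0.53\mu)^2$ |
| Ours, small $\mu$ | $1+\mu$, as $\mu\uparrow 1/k$ for integer $k$ | $1+\mu$ |

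Section II gives the model and Section III the lower bound. Sections IV and V construct the trees. Section VI gives examples, and Section VII concludes.

## II. System Model

### A. Network Description

We use the zero-feedback, generate-at-will model of [1]. In each slot, the AP sends a fresh update for at most one of $N$ sources. A transmission of source $n$ fails independently with probability $\varepsilon_n<1$. The AoI of user $n$ drops to $1$ after a success and otherwise grows by $1$.

The weights $\alpha_n>0$ sum to $1$, and $J$ denotes the long-term expected weighted AoI. The long-term transmission rate may not exceed $\rho\in(0,1]$. We call the case $\rho=1$ *full load*.

Put
$$\gamma_n=\sqrt{\alpha_n\frac{1+\varepsilon_n}{1-\varepsilon_n}},\qquad \rho_n^*=\frac{\rho\gamma_n}{\sum_i\gamma_i},\qquad \mu=\max_n\rho_n^*.$$
By [1, Theorem 3], every feasible policy satisfies
$$J\ge J_{\rm LB}=\frac1{2\rho}\Big(\sum_n\gamma_n\Big)^2+\frac12 .$$

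### B. Problem Formulation

An EUS serves source $n$ on one residue class modulo an integer $m_n$, and these classes are pairwise disjoint. It is feasible if $\sum_n1/m_n\le\rho$.

In steady state, the expected AoI $i$ slots after a transmission is $i+m_n\varepsilon_n/(1-\varepsilon_n)$, for $1\le i\le m_n$. Hence $J=\frac12\sum_n\gamma_n^2m_n+\frac12$. We measure an EUS by
$$\Gamma=\frac{J-1/2}{J_{\rm LB}-1/2}=\frac1\rho\sum_n(\rho_n^*)^2m_n .\tag{1}$$
For a feasible EUS, $1\le J/J_{\rm LB}\le\Gamma$.

In a *splitting tree*, each node is a residue class and the root is $\mathbb Z$. A node of modulus $d$ has *weight* $1/d$, and it may be split into its $k$ subclasses of modulus $kd$. A composite $k$ abbreviates several of the prime splits used in [1]. Sources occupy distinct leaves, and the other leaves are idle. Placing $k$ sources *in round robin* at a node means giving each of them one of $k$ children.

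For a list $r$ of positive numbers with sum $S$, let $F(r)$ be the minimum of $\sum_nr_n^2m_n$ over all splitting trees. With $r_n=\rho_n^*/\mu$, we have
$$\max_nr_n=1,\qquad S=\frac\rho\mu,\qquad \Gamma=\frac{\rho}{S^2}\sum_nr_n^2m_n .\tag{2}$$
At full load, the target $\Gamma\le1+\mu$ therefore reads $F(r)\le S(S+1)$.

## III. Lower Bound for Exact Uniform Schedulers

The results of this section hold for all EUSs, whether or not they come from a tree.

**Lemma 1.** *In any EUS, every source $s$ satisfies $\sum_nm_n\ge N^2+|m_s-N|$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Let $\rho=1$. If $\sum_n|\gamma_n^2-\bar\gamma^2|\le\bar\gamma^2$ for some $\bar\gamma>0$, then round robin minimizes $J$ among all EUSs.*

*In particular, suppose that $k$ sources have $\gamma_n=\bar\gamma$ and the other $j$ have $\gamma_n=\tau\bar\gamma$, where $0<\tau<1$ and $j(1-\tau^2)\le1$. Then $\mu=1/(k+j\tau)$, and the best EUS has*
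$$\Gamma=1+kj(1-\tau)^2\mu^2 .\tag{3}$$

*Proof.* See Appendix A. ∎

**Remark 1.** With $j=1$ and $\tau\to0$, we get $\mu\uparrow1/k$ and $\Gamma\to1+1/k$. This is a unit-length counterpart of the lower bound in [6].

The loss is caused by exact periodicity. To see this, take all $\varepsilon_n=0$, serve the $k$ heavy sources cyclically, and insert the light source once every $\lceil1/\tau\rceil$ rounds. This policy has $J-J_{\rm LB}\to0$ as $\tau\to0$.

**Remark 2.** A linear loss does not require a negligible source. With $j\ge2$, $\tau^2=1-1/j$ and $k\to\infty$, equation (3) gives $(\Gamma-1)/\mu\to(1-\tau)/(1+\tau)$.

## IV. Splitting Trees at Full Load

### A. Sources with Comparable Rates

We lay the sorted sources along an interval, halve the interval adaptively, and use round robin in each piece. A long piece mixes unequal rates, while a short piece suffers from rounding. The next lemma balances the two costs. A *dyadic partition* is one obtained by repeated halving, and $\bar g_P$ is the mean of $g$ on $P$.

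**Lemma 3.** *Let $g$ be non-increasing on an interval $I$, with values in a range of length $D$, and let $\kappa>0$. There is a finite dyadic partition $\mathcal P$ of $I$ with*
$$\sum_{P\in\mathcal P}\Big(\int_P(g-\bar g_P)^2+\frac{\kappa^2}{3|P|}\Big)\le\kappa D+\frac{\kappa^2}{3|I|}.$$
*If $\mathcal P\neq\{I\}$, the last term can be dropped and every piece is longer than $\kappa/D$.*

*Proof.* See Appendix B. ∎

Define
$$\beta(a,b)=\frac{\sqrt3}2(a-b)\sqrt{a/b}.$$

**Lemma 4.** *Let $a=r_1\ge\dots\ge r_N=b>0$ have sum $S$. Suppose that disjoint nodes of weights $\omega_1,\dots,\omega_p$ are given, with total weight $\omega$. The sources can be placed randomly in subtrees rooted at these nodes so that*
$$\omega\,\mathbb E\sum_nr_n^2m_n\le S^2+\beta(a,b)S+\frac{a^2}4\sum_i\frac{\omega}{\omega_i}.$$
*If the only given node is the root, the last term can be dropped, and $\mathbb E\,m_N\le S/b$. In particular, $\sqrt{F(r)}\le S+\beta(a,b)/2$.*

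*Proof.* See Appendix C. ∎

**Remark 3.** The construction combines adaptive dyadic partitions [9] with systematic sampling [10]. At full load, if all rates lie in $[\tau\mu,\mu]$, it gives $\Gamma\le1+\frac{\sqrt3}2\mu(1-\tau)/\sqrt\tau$. As $\tau\to1$, this excess matches that of Remark 2 up to a factor tending to $\sqrt3$.

### B. Long Lists

Lemma 4 is wasteful where the rates fall steeply over a few sources. A long list always contains many almost equal entries. We use them as fillers around nodes whose weights are tuned to the steep parts. Define
$$\psi(b)=\int_b^1\max\{0.9,\ 0.6/x\}\,dx .$$

**Lemma 5.** *For every $\eta>0$ there is an $S_\eta$ with the following property. If $b\ge5/14$, all entries of $r$ lie in $[b,1]$, and $S\ge S_\eta$, then $F(r)\le S^2+(\psi(b)+\eta)S$.*

*Proof.* See Appendix D. ∎

### C. Performance Guarantee

To handle arbitrary rates, we first merge the smallest entries in pairs, as in Huffman coding and [5]. We then apply Lemma 4 or Lemma 5.

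**Theorem 6.** *Let $\rho=1$. There is an absolute constant $\mu_0>0$ such that, for all $N$, all weights and all error probabilities:*

*(a) some splitting tree has $\Gamma\le(1+0.53\mu)^2$;*

*(b) if $\mu\le\mu_0$, some splitting tree has $\Gamma\le1+\mu$.*

*Proof.* See Appendix E. ∎

Theorem 6(b) and Remark 1 together settle the worst case for small rates.

**Corollary 7.** *Let $\rho=1$, and let $k\ge1/\mu_0$ be an integer. Over all instances with $\mu\le1/k$, the supremum of the best achievable $\Gamma$ is exactly $1+1/k$. This holds both for splitting trees and for general EUSs.*

**Remark 4.** The tree in (a) can be found with $O(N^2)$ real-number operations. Its partition has at most $N$ pieces, so the random offset in Appendix C has at most $N$ different outcomes, and all can be tried. The proof of (b) uses subsequences and gives no explicit value of $\mu_0$.

## V. Extension to Transmission Rate Constraints

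For $\rho<1$, the tree must leave enough slots idle, and unused budget costs AoI to first order. A linear guarantee still holds, uniformly in $\rho$.

**Theorem 8.** *There is an absolute constant $C$ such that, for every $\rho\in(0,1]$ and every instance, some feasible splitting tree has*
$$\Gamma\le\min\{1+C\mu,\ (1+5\mu/\rho)^2\}.$$

*Proof.* See Appendix F. ∎

**Remark 5.** By (1), this tree has $J-J_{\rm LB}\le\frac C2\max_n\gamma_n\sum_n\gamma_n$. If $\alpha_n\le A/N$ and $\varepsilon_n\le\varepsilon$ for all $n$, the gap is at most $\frac C2\sqrt A\,\frac{1+\varepsilon}{1-\varepsilon}$ slots. For fixed $A$ and $\varepsilon$, the bound of [1] has order $N/\rho$. It is therefore tight up to an additive constant on these instances.

**Remark 6.** Take $k$ identical sources and $\rho<1$. A feasible EUS leaves some residue class idle. Treating that class as the source $s$ in Lemma 1 shows that the $k$ real periods sum to at least $k(k+1)$. Hence $\Gamma\ge\rho+\mu$. A rate constraint just below $1$ thus has the same effect as the light source in Remark 1.

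## VI. Numerical Examples

Table III of [1] uses $\alpha_1:\alpha_2:\alpha_3:\alpha_4=1:4:9:36$ and $\varepsilon_n=0.1$. It has no EUS entry for $\rho=0.3$, $0.8$ or $1$. Table II lists hand-picked feasible trees for these cases, evaluated by (1). The other AoI values are those reported in [1].

**Table II.** Weighted AoI for four sources.

| $\rho$ | Periods | $J_{\rm LB}$ | Tree | Cyclic scheduler | Drift-plus-penalty |
|---|---|---|---|---|---|
| 0.3 | 42, 24, 15, 6 | 6.37 | 6.48 | 6.56 | 6.38 |
| 0.8 | 9, 6, 6, 3 | 2.70 | 2.88 | 2.83 | 2.73 |
| 1 | 8, 8, 4, 2 | 2.26 | 2.31 | 2.40 | 2.32 |

## VII. Conclusions

Under zero feedback and generate-at-will traffic, splitting trees come within $1+O(\mu)$ of the AoI lower bound for all weights and all rate constraints. At full load and small $\mu$, the sharp factor is $1+\mu$, and general EUSs are no better in the worst case. We have not proved the factor $1+\mu$ for large $\mu$, and we do not claim that the linear order is necessary for a fixed $\rho<1$.

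## Appendix A: Proofs of Lemma 1 and Theorem 2

Shift time so that source $s$ occupies slot $0$. Let $p_n$ be the first positive slot of source $n$, and let $-q_n$ be its last negative slot. The $p_n$ are distinct positive integers, and so are the $q_n$. We have $p_n+q_n=m_n$ for $n\ne s$, and $p_s+q_s=2m_s$.

Summing over $n\ne s$ gives $\sum_nm_n-m_s\ge N(N-1)$. Summing over all $n$ gives $\sum_nm_n+m_s\ge N(N+1)$. These two inequalities prove Lemma 1.

Now let $M=\max_n|m_n-N|$. By Lemma 1, $\sum_n(m_n-N)\ge M$. Therefore
$$\sum_n\gamma_n^2(m_n-N)\ge\bar\gamma^2M-M\sum_n|\gamma_n^2-\bar\gamma^2|\ge0,$$
so round robin is optimal. Its ratio is $N\sum_n\gamma_n^2/(\sum_n\gamma_n)^2$, which gives (3).

## Appendix B: Proof of Lemma 3

By scaling $g$, assume $\kappa=1$. For an interval $H$ with left and right halves $H_1,H_2$, put $z=\int_{H_1}g-\int_{H_2}g\ge0$. Starting from $I$, halve an interval exactly when $z>1$. Since $z\le|H|D/2$, the process stops, and every half it creates is longer than $1/D$.

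Define $c(H)=\int_H(g-\bar g_H)^2$ if $H$ is not halved, and $c(H)=1/|H|+c(H_1)+c(H_2)$ otherwise. Halving $H$ raises $\sum_P1/(3|P|)$ by $1/|H|$. So the left side in the lemma equals $c(I)+1/(3|I|)$.

Given any bounds $b\le g\le a$ on $H$, put
$$u=\int_H(a-g),\qquad v=\int_H(g-b),\qquad G=u+v-|H|\,c(H).$$
We prove by induction from the leaves that $G\ge\min\{1,\max(u,v)\}$, and that $G\ge1$ if $H$ is halved.

Let $x$ be the value of $g$ at the midpoint. Use the bounds $[x,a]$ on $H_1$ and $[b,x]$ on $H_2$, and mark the corresponding quantities by subscripts. Then
$$z=v_1+u_2,\qquad u=2u_1+z,\qquad v=2v_2+z .$$

If $H$ is halved, then $z>1$, and
$$G=2G_1+2G_2-1\ge2\min(1,v_1)+2\min(1,u_2)-1\ge1 .$$

If $H$ is not halved, then $z\le1$. Write $V(H)=|H|\int_H(g-\bar g_H)^2$. Expanding $\int_H(a-g)(g-b)\ge0$ gives $V(H)\le uv$, and likewise on each half. Hence
$$|H|\,c(H)=2V(H_1)+2V(H_2)+z^2\le2u_1v_1+2u_2v_2+z^2.$$
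Put $M=\max(u,v)$, so that $2u_1+2v_2\ge M-z$. Since $v_1,u_2\le z$,
$$G\ge(2u_1+2v_2)(1-z)+2z-z^2\ge M(1-z)+z\ge\min(1,M).$$

This completes the induction. On $I$ we have $u+v=|I|D$. Thus $c(I)\le D$, and $c(I)\le D-1/|I|$ if $I$ is halved. Both claims follow.

## Appendix C: Proof of Lemma 4

Let $s_n=r_1+\dots+r_n$ with $s_0=0$, and let $f=r_n$ on $[s_{n-1},s_n)$. Since $\sinh(y)/y$ increases for $y>0$, all $x,y\in[b,a]$ satisfy
$$\frac{(x-y)^2}{xy}=4\sinh^2\Big(\frac12\ln\frac xy\Big)\le\ell^2\ln^2\frac xy,\qquad \ell=\frac{a-b}{\sqrt{ab}\,\ln(a/b)},\tag{4}$$
where $\ell=1$ if $a=b$. Put $g=\ell\ln f$ and $\kappa=\sqrt3a/2$. The range of $g$ has length $D=(a-b)/\sqrt{ab}$, so $\kappa D=\beta(a,b)$ and $\kappa^2/3=a^2/4$.

*Construction.* Cut $[0,S)$ into consecutive intervals $I_i$ of lengths $S\omega_i/\omega$. Partition each one by Lemma 3, and split the $i$th node in the same binary pattern. A half-open piece $P$ then corresponds to a node of weight $\omega|P|/S$.

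Draw one $U$ uniformly from $[0,1)$, and assign source $n$ to the piece containing $x_n=s_{n-1}+Ur_n$. Use round robin within each piece. Let $k_P$ be the number of sources in $P$, and let $Q_P$ be the sum of their $r_n^2$. Then
$$\omega\sum_nr_n^2m_n=S\sum_P\frac{k_PQ_P}{|P|}.\tag{5}$$

*Rounding error.* We have $\mathbb Ek_P=\int_P1/f$ and $\mathbb EQ_P=\int_Pf$. The increasing map $x\mapsto\int_0^x1/f$ sends $x_n$ to $n-1+U$. So $k_P$ takes at most two consecutive values, and $\operatorname{Var}k_P\le1/4$.

At most two of the indicators $\xi_n=\mathbf 1[x_n\in P]$ are non-constant. Any two indicators satisfy $\operatorname{Cov}(\xi,\xi')\ge-\operatorname{Var}\xi$, so $\operatorname{Cov}(k_P,\xi_n)\ge0$ for every $n$. Therefore
$$\operatorname{Cov}(k_P,Q_P)=\sum_nr_n^2\operatorname{Cov}(k_P,\xi_n)\le a^2\operatorname{Var}k_P\le a^2/4 .$$

*Mixing error.* By (4),
$$\int_Pf\int_P\frac1f-|P|^2=\frac12\iint_{P^2}\frac{(f(x)-f(y))^2}{f(x)f(y)}\,dx\,dy\le|P|\int_P(g-\bar g_P)^2.$$

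The expectation of (5) is thus at most
$$S^2+S\sum_P\Big(\int_P(g-\bar g_P)^2+\frac{a^2}{4|P|}\Big).$$
The ranges of $g$ on the $I_i$ have total length at most $D$, so Lemma 3 gives the first claim.

Now let the root be the only given node. If the partition is trivial, then $k_P=N$ and the covariance term vanishes. Otherwise, the second part of Lemma 3 removes the extra term.

In both cases the last piece $P$ contains $[s_{N-1},S)$. This is because $\kappa/D\ge b$, which follows from $\sqrt\tau(1-\tau)\le\sqrt3/2$ with $\tau=b/a$. Hence $\mathbb Em_N=(S/|P|)\int_P1/f\le S/b$.

## Appendix D: Proof of Lemma 5

Suppose that the lemma fails for some $\eta$. Take a sequence of sorted counterexamples with $S\to\infty$, so that also $N\to\infty$. We show that $F(r)/S-S\le\psi(b)+o(1)$ along a subsequence, which is a contradiction.

Call $S/d$ the *size* of a node of modulus $d$. If a set $A$ of sources with sum $S_A$ is placed under nodes of total size $W$, define its *loss* as
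$$\frac1S\sum_{n\in A}r_n^2m_n-2S_A+W .$$
When the sets partition the sources and the nodes partition the root, the losses add up to $\sum_nr_n^2m_n/S-S$. Round robin at a node of size $w$ has loss
$$\frac{z_A^2}{w}-2S_A+w,\qquad z_A=\Big(|A|\sum_{n\in A}r_n^2\Big)^{1/2}\ge S_A.\tag{6}$$
This also holds for an idle node, with $A$ empty.

*Step 1: Fillers.* Let $K=\lfloor N^{1/3}\rfloor$. By pigeonhole, some block of $3K$ consecutive entries has spread $\delta=O(K/N)$, so $K\delta\to0$. Call the middle $K$ entries *fillers*, and let $x_0$ be the value of one of them.

*Step 2: Groups.* Scan from each end of the list toward the fillers, forming groups of consecutive entries. For the current group $G$, let $x$ be its first entry and $x'$ the entry following its last one. Put $\Phi'_G=|\ln(x/x')|$. Add entries one at a time, and close $G$ as soon as $S_G\Phi'_G\ge0.57$.

A closed group *owns* the interval between $x$ and $x'$. Owned intervals lie in $[b,1]$ and have disjoint interiors.

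Let $\Phi_G\le\Phi_G'$ be the logarithm of the ratio of the largest to the smallest entry of $G$. If $|G|\ge2$, the closing test failed before the last entry was added. That entry is at most $1$, and $\Phi_G\le\ln2.8<1.03$. If $|G|=1$, then $\Phi_G=0$. So every closed group satisfies
$$S_G\Phi_G<1.6,\qquad S_G\Phi'_G\ge0.57.\tag{7}$$

On each side, one group may remain open when the fillers are reached. Such a group either lies inside the block, or has more than $K$ entries and hence $\Phi_G'=O(1/K)$. The open groups and the fillers together form the *central segment*, whose spread tends to $0$.

*Step 3: Segments.* Divide $[5/14,1]$ into 14 bands, each with endpoint ratio at most $1.08$. On each side of the fillers, the closed groups contained in one band form a segment. A closed group meeting several bands is a segment by itself. The number of segments is bounded.

Pass to a subsequence on which this number is constant and each segment is either *short*, with bounded sum, or *long*, with sum tending to infinity. The central segment is long. By (7), every long segment eventually has ratio at most $1.08$. The short segments contain a bounded number of groups.

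Let $M$ be the minimum of $K$ and the sums of the long segments. Halve the root repeatedly into equal *cells* of size $w_0\in(M^{1/4}/2,M^{1/4}]$. Note that $w_0\to\infty$.

*Step 4: Short segments.* Give each group $G$ of a short segment its own cell. Choose $j$ so that $w_0/(2^jz_G)\in[w_0^{1/3},2w_0^{1/3})$, and let $p$ be the integer part of this number. Since $z_G$ is bounded,
$$z:=\frac{w_0}{2^jp}=z_G+o(1).$$

Split the cell into $p$ children. Halve one child $j$ times, continuing each time with one of the halves. Place $G$ in round robin at one of the two nodes of size $z$. This leaves a chain of nodes of sizes $z,2z,\dots,2^{j-1}z$, and $p-1$ nodes of size $w_0/p$.

At each remaining node of size $w$, place fillers in round robin, their number being the integer nearest to $w/x_0$. This number is at most $2w/x_0$, so all cells together use $O(w_0)=o(K)$ fillers. By (6), such a node loses
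$$x_0^2\|w/x_0\|^2/w+O(w\delta),$$
where $\|\cdot\|$ is the distance to the nearest integer. The error terms total $O(w_0\delta)=o(1)$. Apart from them, the $p-1$ large nodes lose at most $p^2/(4w_0)=o(1)$.

For the chain, put $q(y)=\|y\|(1-\|y\|)\in[0,1/4]$. Then $\|y\|^2=q(y)-q(2y)/2$. This is immediate for $0\le y\le1/2$, and it extends by symmetry and periodicity. The chain loss therefore telescopes:
$$\frac{x_0^2}{z}\sum_{i=0}^{j-1}2^{-i}\|2^iz/x_0\|^2\le\frac{1}{4z}\le\frac1{4S_G}+o(1).$$

By (6), the group itself loses $2(z_G-S_G)+o(1)$. For ratios up to $2.8$, inequality (4) holds with $\ell^2\le1.1$. Also, a variance is at most a quarter of the squared range. Hence
$$z_G^2-S_G^2=\sum_{\{n,n'\}\subset G}(r_n-r_{n'})^2\le1.1\sum_{\{n,n'\}\subset G}r_nr_{n'}\ln^2\frac{r_n}{r_{n'}}\le0.275\,S_G^2\Phi_G^2 .$$
Since $2(z_G-S_G)\le(z_G^2-S_G^2)/S_G$, the cell loses at most $0.275S_G\Phi_G^2+1/(4S_G)+o(1)$.

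Put $y=\max\{S_G\Phi_G,0.57\}$. By (7), $y\in[0.57,1.6]$ and $y/S_G\le\Phi_G'$. The loss of the cell is thus at most
$$\Big(0.275y+\frac1{4y}\Big)\Phi_G'+o(1)\le0.6\,\Phi_G'+o(1),$$
because the bracket is convex and is below $0.597$ at both endpoints. The quantity $0.6\,\Phi_G'$ is the integral of $0.6/x$ over the interval owned by $G$.

*Step 5: Long segments.* Use the first cells for Step 4, and delete the fillers used there from the central segment. Give each non-central long segment, of sum $\sigma$, the next $\lfloor\sigma/w_0\rfloor$ cells. Give the remaining cells to the central segment. Every long segment then receives total size $W=\sigma+O(w_0)$, and $\sigma=\Omega(M)$.

A run of consecutive cells is a union of nodes of the binary tree, with at most two of each size $w_0,2w_0,4w_0,\dots$. Apply Lemma 4 to these nodes. If the extreme entries of the segment are $a'\ge b'$, some placement loses at most
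$$\frac{(\sigma-W)^2}{W}+\beta(a',b')\frac\sigma W+\frac1{w_0}=\beta(a',b')+o(1).$$
For the central segment this is $o(1)$. For any other long segment,
$$\beta(a',b')\le\tfrac{\sqrt3}{2}\sqrt{1.08}\,(a'-b')=0.9(a'-b'),$$
and $[b',a']$ is covered by the intervals that its groups own.

Adding the losses from Steps 4 and 5 gives at most $\psi(b)+o(1)$, as required.

## Appendix E: Proof of Theorem 6

Use the list (2), so that $S=1/\mu$. The case $N=1$ is trivial. For $N\ge2$, put $T=2(\sqrt{F(r)}-S)$.

Part (a) is the statement $T\le1.06$, which also follows from $F(r)\le S(S+1)$. For part (b), it suffices to show, for large $S$, that either $F(r)\le S(S+1)$ or $T\le0.98$. Indeed, $(S+0.49)^2\le S(S+1)$ when $S\ge13$.

*Merging.* Let $b\le c$ be the two smallest entries. Merging replaces them by $\sqrt{2(b^2+c^2)}$. A tree for the new list gives a tree of equal cost for the old list, by halving the leaf of the merged entry.

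By the triangle inequality, $\sqrt{2(b^2+c^2)}\le2b+\sqrt2(c-b)$. So a merge raises the sum by an amount between $0$ and $(\sqrt2-1)(c-b)$, and the new minimum is at least $c$. By induction, the current sum $S'$ and the current minimum $b$ always satisfy
$$S\le S'\le S+(\sqrt2-1)b.\tag{8}$$

Merge as long as $2(b^2+c^2)\le1$. An entry equal to $1$ is never merged. The final list therefore has maximum $1$, at least two entries, and $2(b^2+c^2)>1$. For this list, put $\tau=b/c$ and $\tau_0=2-\sqrt2$.

*One more merge.* A further merge gives a list with entries in $[c,sc]$, where $s=\sqrt{2(1+\tau^2)}$. Lemma 4 and (8) then give
$$T\le c\,\phi(\tau),\qquad \phi(\tau)=2(s-1)-2\tau_0\tau+\tfrac{\sqrt3}2(s-1)\sqrt s .\tag{9}$$
The function $\phi$ is convex, since $s$ is convex in $\tau$ and $(s-1)\sqrt s$ is convex and increasing for $s\ge1$. Direct evaluation gives
$$\phi(0)<1.256,\qquad\phi(\tau_0)<1.301,\qquad\phi(1)<2.054.$$
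Hence $\phi\le1.301$ on $[0,\tau_0]$, and $\phi(\tau)\le2.25\tau$ on $[\tau_0,1]$.

*Case 1: $\tau\le\tau_0$ and $c\ge3/4$.* Remove the entry $b$. By (8), the remaining sum is $S_0\le S-\tau_0b$. Apply Lemma 4 at the root, noting that $\beta(1,c)\le1-c$. The entry $c$ receives a period $m$ with $\mathbb Em\le S_0/c$.

Halve the leaf of $c$ and give one half to $b$. This adds $(c^2+2b^2)m$ to the cost. Since $2b^2/c\le2\tau_0b$,
$$F(r)\le S_0\Big(S_0+1+\frac{2b^2}c\Big)\le(S-\tau_0b)(S+1+\tau_0b)\le S(S+1).$$

*Case 2: $\tau\le\tau_0$ and $c<3/4$.* By (9), $T\le0.75\cdot1.301<0.98$.

*Case 3: $\tau>\tau_0$.* We first prove (a). If $b<0.47$, then (9) gives $T\le2.25b<1.06$. If $b\ge0.47$, then Lemma 4 and (8) give
$$T\le2(\sqrt2-1)b+\beta(1,b).$$
The right side decreases in $b$ and is below $1.059$ at $b=0.47$.

For (b), note that $b^2>\tau_0^2/(2+2\tau_0^2)$, so $b>5/14$. Apply Lemma 5 with $\eta=0.009$. For $S\ge S_\eta$, it gives, together with (8),
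$$T\le2(\sqrt2-1)b+\psi(b)+0.009 .$$
The right side decreases in $b$, because $\psi'\le-0.9$. At $b=5/14$, we have $\psi(b)=0.3+0.6\ln(28/15)<0.675$ and $2(\sqrt2-1)b<0.296$. Hence $T\le0.98$.

Part (b) therefore holds with $\mu_0=1/\max\{13,S_{0.009}\}$.

## Appendix F: Proof of Theorem 8

*The bound $(1+5\mu/\rho)^2$.* Use the list (2), with $S=\rho/\mu\ge1$. If $N\ge2$, merge as in Appendix E, including the one further merge. The resulting list has maximum at most $2$ and ratio at most $2$, so its $\beta$ is at most $1.23$. By (8), its sum is at most $S+0.42$. These bounds also hold when $N=1$.

Choose $j$ with $\mu/2<2^{-j}\le\mu$, and put $\omega=2^{-j}\lfloor2^j\rho\rfloor$. Then $\rho/2\le\omega\le\rho$ and $\rho/\omega\le1+2/S$. The binary expansion of $\omega$ provides disjoint nodes of total weight $\omega$ with $\sum_i1/\omega_i<4/\mu$. Any placement under these nodes is feasible. Lemma 4 and (2) give
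$$\Gamma\le\Big(1+\frac2S\Big)\frac{(S+0.42)(S+1.65)+4S}{S^2}\le\Big(1+\frac2S\Big)\Big(1+\frac7S\Big)\le\Big(1+\frac5S\Big)^2 .$$
For $\rho>1/16$, this is at most $1+560\mu$.

*The bound $1+C\mu$ for $\rho\le1/16$.* Let $\rho_1^*=\mu$, and put $K=\lfloor1/(2\sqrt\mu)\rfloor\ge2$. Then $1/K\le3\sqrt\mu$. Consider the periods
$$4Kk\,2^i,\qquad K\le k<2K,\quad i\ge0 .$$
The smallest is at most $1/\mu$, and consecutive ones have ratio at most $1+1/K$.

For $n=2,\dots,N$ in turn, round $1/\rho_n^*$ up or down to an adjacent period $m_n$ of this form. Either choice has $|\rho_n^*m_n-1|\le1/K$ and $|1/m_n-\rho_n^*|\le\mu/K$. The two choices give rate errors of opposite signs, so the accumulated rate error can be kept within $\mu/K$.

The budget $\rho'$ left for source $1$ then satisfies $|\rho'-\mu|\le\mu/K$. Let $m_1$ be the least even integer that is at least $1/\rho'$. The total rate is at most $\rho$, and
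$$\rho-\sum_n\frac1{m_n}\le2\rho'^2\le4.5\mu^2,\qquad|\mu m_1-1|\le\frac2K+2\mu\le6.5\sqrt\mu .$$

Place source $1$ within the even slots. Split the odd slots into $2K$ nodes of modulus $4K$. Suppose that the sources $n\ge2$ using a given $k$ have total rate $\nu_k$. Split each node assigned to them into $k$ children, and then by halving. By Kraft's inequality, they fit under $\lceil4K\nu_k\rceil$ nodes. In total, at most $4K\rho+K\le2K$ nodes are needed, so the tree exists.

Finally, (1) gives the identity
$$\rho(\Gamma-1)=\sum_n\frac{(\rho_n^*m_n-1)^2}{m_n}+\Big(\rho-\sum_n\frac1{m_n}\Big).$$
Hence $\Gamma-1\le6.5^2\mu+4.5\mu^2/\rho\le47\mu$. Taking the better of the available trees proves the theorem.
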